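\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\newtheorem{proc}{Procedure}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\xb}{\overline{x}}
\newcommand{\lb}{\mathrm{lb}}

\title{A short complexity proof for bundle-level type methods\\ in unconstrained convex optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen, Lan, Ouyang and Zhang proved that a guess-and-check scheme turns a first-order method for convex minimization over balls into a method of the same order of complexity for unconstrained problems, although the distance to the solution set is unknown. We give a short proof of this theorem, for the same algorithm, under the same hypotheses, and with a smaller constant. The proof follows a single number, the tolerance divided by the radius. Both branches of the scheme halve this number, and one application of convexity shows that it controls the error. We also include a complete analysis of their fast accelerated prox-level (FAPL) method, so that the uniformly optimal bound for unconstrained problems is obtained without quoting any earlier result.
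\end{abstract}

\section{Introduction}
Let $f:\R^n\to\R$ be convex, and consider the convex programming (CP) problem
\begin{equation}\label{prob}
f^*:=\min_{x\in\R^n}f(x),
\end{equation}
which we assume to be solvable. Fix a starting point $\xb$, let $x^*$ be the minimizer nearest to it, and write
\[
D^*:=\|x^*-\xb\|,\qquad B(R):=\{x:\|x-\xb\|\le R\},\qquad h(z,x):=f(z)+\langle f'(z),x-z\rangle .
\]
The norm is Euclidean and $f'(z)$ is the subgradient supplied by the oracle. The cost of a method is the number of subgradients it evaluates. Where regularity is needed, it takes the form
\begin{equation}\label{holder}
f(x)-h(z,x)\le\frac{M}{1+\rho}\|x-z\|^{1+\rho}
\end{equation}
for all $x,z$ in a specified ball, with $M>0$ and $\rho\in[0,1]$ unknown to the method.

The aim of this note is to simplify the proof of the main theorem of Chen, Lan, Ouyang and Zhang \cite[Theorem~2.2]{CLOZ}, which reduces \eqref{prob} to ball-constrained problems with no loss in the order of complexity.\footnote{All statement numbers and comparisons refer to the 2014 arXiv version of \cite{CLOZ}. We have not compared the text of the journal version.} We first recall where this theorem comes from.

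\subsection{Cutting planes and level methods}
Kelley's method \cite{Kelley} minimizes the maximum of the linearizations $h(z,\cdot)$ collected so far. Lemar\'echal, Nemirovskii and Nesterov \cite{LNN} stabilized it by projecting onto a level set of this model, and obtained the optimal complexity for nonsmooth problems. Kiwiel \cite{Kiwiel} and Ben-Tal and Nemirovski \cite{BN} showed that only a few cuts need to be stored. Lan \cite{Lan} added acceleration and obtained level methods that are uniformly optimal under \eqref{holder}: they reach accuracy $\epsilon$ at cost $O(\epsilon^{-2/(1+3\rho)})$ without knowing $M$ or $\rho$. These complexity results concern compact feasible sets.

\subsection{Level methods without a bounded feasible set}
The compactness assumption was removed in \cite{CLOZ} in two steps. The first is the reduction mentioned above, which treats the ball solver as a black box. The second is the FAPL method, a version of Lan's prox-level method adapted to balls.

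Uniformly optimal rates on unbounded domains are also known for other algorithms. They include Nesterov's universal fast gradient method \cite{Nes}, which takes the target accuracy as input, the accelerated Polyak minorant method of Deng, Lan and Lin \cite{DLL}, which takes $f^*$ as input, and the recent level method of Jiang, Tang and Zhang \cite{JTZ}, which adapts to growth conditions as well. These are results about particular methods. For the black-box reduction, the only earlier proof we know is the one in \cite{CLOZ}.

\subsection{Contribution of this note}
The reduction solves problems over $B(r)$ and $B(2r)$ to a tolerance $\Delta$, and accepts the result if the two values are close. The proof in \cite{CLOZ} rests on a comparison of these two problems. It introduces an exact minimizer of each, separates cases according to the position of $x^*$, intersects a segment with the outer sphere, estimates two lengths, and transfers the outcome back to the computed points. The resulting error bound $(3+2D^*/r)\Delta$ is then combined with a count of the radius doublings and a geometric series for the cost.

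Our proof differs in two respects. Firstly, the two problems need not be compared. The error bound holds whether or not the point in the smaller ball is nearly optimal, and it follows by testing the point in the larger ball against one explicit competitor (Lemma~\ref{lem}). This removes the exact minimizers, the cases and the geometric construction. Secondly, our error bound depends on $r$ and $\Delta$ only through $\Delta/r$, and this ratio is halved whichever branch the algorithm takes. Convergence, now with an explicit rate in $k$, and the complexity bound are both read off from this one sequence. The bound on the radius and the use of a geometric series are as in \cite{CLOZ}.

The tools are standard. Moving a fraction of the way towards a minimizer is the usual way to analyze minimization over a ball; see, e.g., \cite[Appendix~A]{Ball}. A ratio of distance to descent is used to bound optimality gaps in \cite[Section~2]{JTZ}, where progress is likewise measured by one combination of two parameters. Our contribution is to observe that these tools reduce the theorem to a few lines. Section~\ref{secF} serves to make the application self-contained; its argument is that of \cite{Lan,CLOZ}, with one small correction.

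\subsection{Organization of the note}
Section~\ref{secU} contains the main theorem and its entire proof. Section~\ref{secF} analyzes the FAPL method and applies the theorem to it.

\section{From ball-constrained to unconstrained CP}\label{secU}
Suppose that for all $0<R\le4D^*$ and $\epsilon>0$ a method $\cA(R,\epsilon)$ returns an \emph{$\epsilon$-solution over $B(R)$}, that is, a point $z\in B(R)$ with $f(z)\le f(y)+\epsilon$ for all $y\in B(R)$, at cost at most
\begin{equation}\label{cost}
\sum_{i=1}^2\frac{C_iR^{a_i}}{\epsilon^{b_i}},\qquad a_i\ge b_i>0,\quad C_i\ge0 .
\end{equation}
In \cite{CLOZ} the coefficients are written $C_i(\xb,R,f)$ and are tacitly nondecreasing in $R$, so \eqref{cost} holds with $C_i=C_i(\xb,4D^*,f)$. Condition \eqref{holder} is not used in this section.

\begin{algo}[the reduction of \cite{CLOZ}]\label{algU}
Take $0<r_0\le D^*$ and set
\[
\Delta_0:=f(\xb)-\min_{x\in B(r_0)}h(\xb,x)=r_0\|f'(\xb)\|.
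\]
For $k=0,1,2,\ldots$:
\begin{enumerate}
\item Compute $x'=\cA(r_k,\Delta_k)$ and $x''=\cA(2r_k,\Delta_k)$.
\item If $f(x')>f(x'')+\Delta_k$, replace $r_k$ by $2r_k$ and return to step 1.
\item Otherwise output $\xb_k^*=x''$, and set $\Delta_{k+1}=\Delta_k/2$ and $r_{k+1}=r_k$.
\end{enumerate}
\end{algo}

Since $D^*>0$, the point $\xb$ is not optimal, and so $\Delta_0>0$. One execution of step 1 is called a \emph{round}. A round is \emph{accepted} if it leads to step 3. The next lemma bounds the error in an accepted round.

\begin{lemma}\label{lem}
Let $0<r\le2D^*$, and let $x''$ be a $\Delta$-solution over $B(2r)$. If some $x'\in B(r)$ satisfies $f(x')\le f(x'')+\Delta$, then $f(x'')-f^*\le4D^*\Delta/r$.
\end{lemma}

\begin{proof}
Put $t=r/(2D^*)\in(0,1]$. The point $y=(1-t)x'+tx^*$ satisfies $\|y-\xb\|\le r+tD^*\le2r$. Hence
\[
f(x'')-\Delta\le f(y)\le(1-t)f(x')+tf^*\le(1-t)f(x'')+tf^*+\Delta ,
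\]
that is, $t\,(f(x'')-f^*)\le2\Delta$.
\end{proof}

The following is \cite[Theorem~2.2]{CLOZ}, with explicit bounds in b) and c).

\begin{theorem}\label{main}
Assume \eqref{cost}. Then every iteration of Algorithm~\ref{algU} ends, and with $\epsilon_k:=f(\xb_k^*)-f^*$ the following hold for all $k$.
\begin{itemize}
\item[a)] $r_k<2D^*$.
\item[b)] $\epsilon_k\le2^{2-k}D^*\|f'(\xb)\|$. In particular, $\epsilon_k\to0$.
\item[c)] The calls to $\cA$ in iterations $0,\ldots,k$ have total cost at most
\begin{equation}\label{total}
\sum_{i=1}^2\frac{(1+2^{a_i})\,2^{a_i+b_i}}{1-2^{-b_i}}\cdot\frac{C_i\,(D^*)^{a_i}}{\epsilon_k^{b_i}},
\end{equation}
where the bound is read as $+\infty$ if $\epsilon_k=0$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $r$ and $\Delta$ denote the radius and the tolerance of a round. If $r\ge D^*$, then $f(x')\le f^*+\Delta\le f(x'')+\Delta$ and the round is accepted. Thus only radii below $D^*$ are doubled, so every iteration ends and a) holds. In particular, $\cA$ is only called with radii below $4D^*$.

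The ratio $\sigma:=\Delta/r$ starts at $\|f'(\xb)\|$ and is halved after every round, accepted or not. By Lemma~\ref{lem}, the last round of iteration $k$ has $\sigma\ge\epsilon_k/(4D^*)$. At least $k$ rounds precede it, which gives b).

The round $m\ge0$ places before that one has $\sigma\ge2^m\epsilon_k/(4D^*)$. By \eqref{cost} and a), its two calls cost at most
\[
\sum_{i=1}^2(1+2^{a_i})\,C_i\,\frac{r^{a_i-b_i}}{\sigma^{b_i}}
\le\sum_{i=1}^2(1+2^{a_i})\,C_i\,(2D^*)^{a_i-b_i}\Big(\frac{4D^*}{\epsilon_k}\Big)^{b_i}2^{-mb_i}.
\]
Summing over $m$ gives c).
\end{proof}

We add two remarks. Firstly, the $i$-th coefficient in \eqref{total} is smaller, by the factor $2^{b_i}$, than the one obtained in the proof in \cite{CLOZ}. Secondly, \cite[Lemma~2.1]{CLOZ} assumes $f(x'')\le f(x')$. Step 2 does not ensure this when the ball problems are solved inexactly, and the argument above does not need it.

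\section{The FAPL method on balls and on the whole space}\label{secF}
This section supplies a method $\cA$ that satisfies \eqref{cost}. Subsection~\ref{secBall} treats a fixed ball, and Subsection~\ref{secAll} returns to \eqref{prob}. We abbreviate
\[
H:=\frac{M}{1+\rho},\qquad \nu:=\frac{2}{1+3\rho}.
\]

\subsection{FAPL on a fixed ball}\label{secBall}
Assume \eqref{holder} on $B(R)$ and let $f_R^*:=\min_{B(R)}f$. Fix $\beta,\theta\in(0,1)$, and put $q:=\max\{\beta,1-\beta+\theta\beta\}<1$. The method of \cite{CLOZ} repeats the following procedure.

\begin{proc}[gap reduction]\label{gap}
The input is a point $\hat x\in B(R)$ and a number $\lb\le f_R^*$, with gap $\delta:=f(\hat x)-\lb>0$. Set $l=f(\hat x)-\beta\delta$, $Q_0=\R^n$ and $x_0^u=\hat x$, and pick $x_0\in B(R)$. For $k=1,2,\ldots$:
\begin{enumerate}
\item Set $x_k^l=(1-\alpha_k)x_{k-1}^u+\alpha_kx_{k-1}$ and $\underline Q_k=\{x\in Q_{k-1}:h(x_k^l,x)\le l\}$.
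\item If $\underline Q_k\cap B(R)=\emptyset$, return $(x_{k-1}^u,l)$. Otherwise let $x_k$ be the projection of $\xb$ onto $\underline Q_k$.
\item Set $\tilde x_k=(1-\alpha_k)x_{k-1}^u+\alpha_kx_k$, and let $x_k^u$ be whichever of $\tilde x_k$ and $x_{k-1}^u$ has the smaller value of $f$. If $f(x_k^u)\le l+\theta\beta\delta$, return $(x_k^u,\lb)$.
\item Pick a polyhedron $Q_k$ with $\underline Q_k\subseteq Q_k\subseteq\overline Q_k:=\{x:\langle x_k-\xb,x-x_k\rangle\ge0\}$.
\end{enumerate}
\end{proc}

Step 4 can always be carried out, because $\underline Q_k\subseteq\overline Q_k$ is the optimality condition of the projection. All points generated lie in $B(R)$, and each iteration evaluates one subgradient. We write $R_0\in[R,2R]$ for an upper bound on $R+\|x_0-\xb\|$ valid in all calls. For the choice $x_0=\xb$ one has $R_0=R$.

As in \cite{Lan,CLOZ}, the stepsizes satisfy $\alpha_1=1$, $\alpha_k\in(0,1)$ for $k\ge2$, and
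\begin{equation}\label{step}
\gamma_k\Big\|\big(\alpha_i^{1+\rho}/\gamma_i\big)_{i=1}^k\Big\|_{\frac{2}{1-\rho}}\le c\,k^{-1/\nu}\quad(k\ge1),
\qquad\text{where }\ \gamma_k:=\prod_{i=2}^k(1-\alpha_i).
\end{equation}
The choice $\alpha_k=2/(k+1)$ satisfies \eqref{step} with $c=4$ for every $\rho$. Indeed, $\gamma_k=2/(k(k+1))$, and the $k$ entries $2^\rho i(i+1)^{-\rho}$ are at most $2k^{1-\rho}$. The left side is therefore at most $2k^{-2}\cdot2k^{1-\rho}\cdot k^{(1-\rho)/2}=4k^{-1/\nu}$.

\begin{proposition}\label{prop}
Under \eqref{step}, Procedure~\ref{gap} stops after at most
\begin{equation}\label{phase}
1+\Big(\frac{cHR_0^{1+\rho}}{\theta\beta\delta}\Big)^{\nu}
\end{equation}
iterations. Its output $(x^+,\lb^+)$ satisfies $\lb^+\le f_R^*$ and $f(x^+)-\lb^+\le q\delta$.
\end{proposition}

\begin{proof}
Since $h(z,\cdot)\le f$, every $\underline Q_k$ and $Q_k$ contains $\{x:f(x)\le l\}$, by induction. A stop in step 2 therefore gives $l\le f_R^*$, with a new gap of at most $f(\hat x)-l=\beta\delta$. A stop in step 3 leaves a gap of at most $l+\theta\beta\delta-\lb=(1-\beta+\theta\beta)\delta$.

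Now suppose that iteration $k$ is completed without a stop. Translate so that $\xb=0$, and put $s_i=\|x_i-x_{i-1}\|$. For $2\le i\le k$ we have $x_i\in\overline Q_{i-1}$, which says exactly that $s_i^2\le\|x_i\|^2-\|x_{i-1}\|^2$. Hence
\begin{equation}\label{moves}
\sum_{i=1}^ks_i^2\le\|x_1-x_0\|^2-\|x_1\|^2+R^2\le(\|x_0\|+R)^2\le R_0^2 .
\end{equation}
We also have $\|\tilde x_i-x_i^l\|=\alpha_is_i$ and $h(x_i^l,\tilde x_i)\le(1-\alpha_i)f(x_{i-1}^u)+\alpha_il$. By \eqref{holder} and $f(x_i^u)\le f(\tilde x_i)$, the numbers $e_i:=f(x_i^u)-l$ thus satisfy
\[
e_i\le(1-\alpha_i)e_{i-1}+H(\alpha_is_i)^{1+\rho}.
\]
Divide by $\gamma_i$ and sum over $i\le k$, recalling that $\alpha_1=1$. H\"older's inequality with exponents $\frac2{1-\rho}$ and $\frac2{1+\rho}$, together with \eqref{step} and \eqref{moves}, then gives
\[
\theta\beta\delta<e_k\le H\gamma_k\sum_{i=1}^k\frac{\alpha_i^{1+\rho}}{\gamma_i}\,s_i^{1+\rho}\le cHR_0^{1+\rho}k^{-1/\nu}.
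\]
Solving for $k$ yields \eqref{phase}.
\end{proof}

\begin{algo}[the FAPL method of \cite{CLOZ}]\label{algF}
Given $\epsilon>0$ and $p_0\in B(R)$, let $p_1$ minimize $h(p_0,\cdot)$ over $B(R)$. Set $\lb=h(p_0,p_1)$, and let $\hat x$ be the better of $p_0$ and $p_1$. While $f(\hat x)-\lb>\epsilon$, replace $(\hat x,\lb)$ by the output of Procedure~\ref{gap}. Then return $\hat x$.
\end{algo}

Each call to Procedure~\ref{gap} is a \emph{phase}.

\begin{theorem}\label{thmF}
Under \eqref{step}, Algorithm~\ref{algF} returns an $\epsilon$-solution over $B(R)$. Moreover:
\begin{itemize}
\item[a)] it performs at most $S:=\big\lceil\max\{0,\log_{1/q}(H(2R)^{1+\rho}/\epsilon)\}\big\rceil$ phases;
\item[b)] it performs at most
$\displaystyle S+\frac1{1-q^\nu}\Big(\frac{cHR_0^{1+\rho}}{\theta\beta\epsilon}\Big)^{\nu}$
iterations in all.
\end{itemize}
\end{theorem}

\begin{proof}
Initially $\lb\le f_R^*$, and the gap is at most $f(p_1)-h(p_0,p_1)\le H(2R)^{1+\rho}$. Proposition~\ref{prop} now gives the first assertion and a). The phase $m$ places before the last one starts with $\delta>q^{-m}\epsilon$. Summing \eqref{phase} over the phases gives b).
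\end{proof}

For $x_0=\xb$ this is exactly \cite[Theorem~3.5]{CLOZ}. That theorem is stated with $R$ in place of $R_0$ for every $x_0\in B(R)$. We do not recover that constant for other choices of $x_0$, where ours may be larger by a factor of up to $2^{(1+\rho)\nu}\le4$. The reason is that the counterpart of \eqref{moves} in \cite{CLOZ} leaves out $s_1$, and \eqref{phase} can in fact fail if $R_0$ is replaced by $R$.\footnote{Take $n=1$, $\xb=0$, $R=1$ and $f(x)=\max\{0,-1-x\}$ with $f'(-1)=-1$, so that $\rho=0$ and $M=1$. Let $\alpha_k=1/k$, for which $c=1$, and let $\beta=\theta=3/4$, $\hat x=x_0=-1$, $\lb=-2$. Then $l=-3/2$ and $x_1=1/2$, and the first iteration does not stop, whereas the bound would be $1+(8/9)^2<2$.}

\subsection{FAPL for the unconstrained problem}\label{secAll}
Combining the two algorithms gives the uniformly optimal bound of \cite[Section~3.4]{CLOZ} for black-box problems.

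\begin{corollary}
Assume \eqref{holder} on $B(4D^*)$. In Algorithm~\ref{algU}, let $\cA$ be the FAPL method with $p_0=\xb$ and $\alpha_k=2/(k+1)$. Apart from $f'(\xb)$, which is computed once and stored, iterations $0,\ldots,k$ evaluate at most
\[
K\Big(\frac{M(D^*)^{1+\rho}}{\epsilon_k}\Big)^{\frac2{1+3\rho}}
\]
subgradients, where $K$ depends only on $\beta$ and $\theta$.
\end{corollary}

\begin{proof}
Let $R\le4D^*$. Every phase has $\delta\le H(2R)^{1+\rho}$, so each of the two terms of \eqref{phase} is at most $\big(4H(2R)^{1+\rho}/(\theta\beta\delta)\big)^\nu$. Summing over the phases as before, we see that $\cA(R,\epsilon)$ costs at most
\[
\frac{2}{1-q^\nu}\Big(\frac{4H(2R)^{1+\rho}}{\theta\beta\epsilon}\Big)^{\nu}
\]
for every $\epsilon>0$. This is \eqref{cost} with $a_1=(1+\rho)\nu$, $b_1=\nu$ and $C_2=0$, so Theorem~\ref{main} applies. The numerical factors are bounded uniformly in $\rho$ because $1/2\le b_1\le a_1\le2$.
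\end{proof}

\section{Concluding remarks}
The reduction of \cite{CLOZ} rests on three facts: the radius stays below $2D^*$, every round halves $\Delta/r$, and an accepted point has error at most $4D^*\Delta/r$. As in \cite{CLOZ}, the cost is expressed through the accuracy $\epsilon_k$ attained, and no stopping test is implied. The proof in Section~\ref{secU} uses only the triangle inequality and convexity along segments ending at $x^*$. With any $\Delta_0>0$, and with $\Delta_0/r_0$ in place of $\|f'(\xb)\|$, Theorem~\ref{main} therefore holds in any normed space and for any function that is star-convex about $x^*$.

\end{document}
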